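# Tied Only in the Worst Case: How Far Mini-Batch Schedules Can Differ on One Convex Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** On smooth Lipschitz convex losses, all data-independent batch schedules are known to share one worst-case generalization error, up to a factor of four. We first remove this factor: for the standard schedules the worst case is $(1+O(1/n))L^2\sum_t\eta_t/n$. We then ask how much of this tie survives on a single problem. For sampling with replacement, random reshuffling, and the incremental method with at most $n$ epochs, we determine up to universal constants which pairs of generalization errors the schedule and full-batch gradient descent (GD) can have on the same problem, with the same constant step size and horizon. In some regimes the two errors differ, on every problem, by a vanishing fraction of the worst case. In the others, either method can have generalization error exactly zero while the other overfits at the worst-case rate. The three schedules have different thresholds.

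**Keywords:** Generalization Error, Batch Schedules, Instance-Wise Bounds, Smooth Convex Optimization

## 1 Introduction

Whether mini-batching helps a model generalize is a basic question about stochastic gradient descent (SGD). For convex, $L$-Lipschitz, $\beta$-smooth losses, Hardt, Recht and Singer [1] bounded the generalization error of SGD by $2L^2\tau/n$, where $\tau$ is the sum of the step sizes. Nikolakakis, Karbasi and Kalogerias [2] extended this bound to every data-independent schedule and proved the lower bound $L^2\tau/(2n)$ for each of them. They concluded that stochastic training has no competitive advantage over deterministic training, and that the schedule matters mainly for optimization.

That conclusion compares suprema over problems, whereas a learner faces one problem. In this work we determine how far it can be strengthened in both respects. Our contributions are the following (see also Table 1).

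- We close the factor of four in [2]. The worst-case error is $(1+o(1))L^2\tau/n$ for every schedule under which each example receives a vanishing share of the total weight (Theorem 5).
- We prove that on *every* problem, the errors of a standard mini-batch schedule and of GD differ by at most $18\,\omega L^2\tau/n$. The factor $\omega\le1$ is explicit and depends on the schedule (Theorem 9).
- Our main result is a matching construction. Up to constants, every pair of errors allowed by these two bounds occurs exactly, in polynomial dimension (Theorem 10). In particular, one method can have error zero while the other has error of order $\omega L^2\tau/n$.
- We separate random from deterministic orders at equal batch size. When $\beta\tau=\sqrt n$, random reshuffling approaches GD on all problems as soon as the number of epochs is large, while the incremental method needs order $n^{1/4}$ epochs.

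| Schedule | $\kappa$ | Order of $\omega$ for $\beta\tau=\sqrt n$ | Order of $\omega$ for $\beta\tau=n$ |
|---|---|---|---|
| With replacement (WR) | $\sqrt K$ | $K^{-1/2}$ | $\min\{1,\sqrt{n/K}\}$ |
| Random reshuffling (RR) | $\min\{\sqrt K,\sqrt{\beta\tau}\}$ | $\min\{K^{-1/2},n^{1/4}/K\}$ | $\min\{1,n/K\}$ |
| Incremental (IG) | $\min\{K,\sqrt{\beta\tau}\}$ | $\min\{1,n^{1/4}/K\}$ | $\min\{1,n/K\}$ |

*Table 1. After $K$ epochs, the largest advantage of a schedule over GD, and of GD over that schedule, is of order $\omega L^2\tau/n$. Definition 7 gives $\omega$ in terms of $\kappa$ for all parameters.*

### 1.1 Comparison with Prior Works

#### 1.1.1 Worst-Case Bounds Do Not Compare Schedules

The closest work is [2]. Its convex hard instance has affine dynamics along the training path, and all schedules have the same generalization error on it. The stability lower bounds of [3] and the excess risk lower bounds of [4] also concern the worst case of each algorithm. These results leave open whether two schedules can differ substantially on one problem.

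#### 1.1.2 Known Separations

SGD can generalize better than GD on nonsmooth convex losses [5], and it can have a negative generalization gap there [6]. Those constructions exploit expansive gradient steps, which cannot occur in our setting. For least squares, instance-wise comparisons of the *excess risk* appear in [7, 8]. Roberts [9] compares SGD with GD to leading order in the step size. We know of no earlier tight comparison of the generalization errors of two schedules on the same smooth convex problem.

#### 1.1.3 Origin of the Techniques

Our upper bounds use leave-one-out stability, as in [10], and the covariance argument for stable algorithms [11, 12], applied to gradients as in [13]. Comparing SGD with the GD trajectory is standard for least squares [14]. We also use the permutation swap of [15] and a moving version of the shifted reference points of [16]. Coordinates that record examples or act as clocks appear in earlier lower bounds [17, 18]. The new ingredient is a smooth convex loss that detects its own batch schedule, although all of its updates are nonexpansive.

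### 1.2 Preliminaries

Let $z_0,z_1,\dots,z_n$ be i.i.d. from $\mathcal D$, and let $S=(z_1,\dots,z_n)$. Write $R(w)=\mathbb E f(w,z_0)$ and $R_S(w)=\frac1n\sum_if(w,z_i)$. The class $\mathcal C^L_\beta$ consists of all problems $(f,\mathcal D)$, in any finite dimension, with $f(\cdot,z)$ convex, $L$-Lipschitz and $\beta$-smooth.

A selection rule $\mathcal R$ picks nonempty sets $J_1,\dots,J_T\subseteq[n]$ independently of the data. The algorithm is

$$w_1=0,\qquad w_{t+1}=w_t-\frac{\eta_t}{|J_t|}\sum_{i\in J_t}\nabla f(w_t,z_i),\qquad \eta_t\le 2/\beta .$$

Its generalization error is $\epsilon(\mathcal R)=\mathbb E[R(w_{T+1})-R_S(w_{T+1})]$. We put

$$\tau=\sum_t\eta_t,\qquad a=\frac\tau n,\qquad a_i=\sum_t\frac{\eta_t\mathbf 1\{i\in J_t\}}{|J_t|},$$

so that $\sum_ia_i=\tau$. The letters $c,C$ denote positive universal constants that may change from line to line.

### 1.3 The Batch Schedules under Comparison

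When comparing specific schedules, we fix a step size $\eta\le1/\beta$ and a batch size $m$ such that $B=n/m\ge2$ is an integer. The horizon is $T=KB$ for an integer $K\ge1$.

- **WR** draws independent uniform subsets of size $m$.
- **RR** splits a fresh uniform permutation into $B$ batches in each epoch.
- **IG** cycles through one fixed partition into $B$ batches. Since the data are i.i.d., this is equivalent to single shuffling.
- **GD** takes $J_t=[n]$, with the same $\eta$ and $T$.

One mini-batch visit gives an example the weight $q=\eta/m$, and $a=qK$.

### 1.4 The Joint Range of Generalization Errors

**Definition 1 (Joint Range).** $V_{\mathcal R}\subseteq\mathbb R^2$ is the set of pairs $(\epsilon(\mathrm{GD}),\epsilon(\mathcal R))$ attained by problems in $\mathcal C^L_\beta$.

**Lemma 2 (Scaling and Convexity).** *For $\theta>0$, replacing $f$ by $\theta^2f(w/\theta,z)$ preserves $\beta$, multiplies $L$ by $\theta$, and multiplies every generalization error by $\theta^2$. The set $V_{\mathcal R}$ is convex.*

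**Proof of Lemma 2.** The replacement multiplies all iterates by $\theta$, which gives the first claim. For the second, scale two problems by $\sqrt t$ and $\sqrt{1-t}$, and add them on disjoint coordinates with independent data. The sum lies in $\mathcal C^L_\beta$, and the errors add. $\square$

We therefore take $L=1$ in upper bound proofs, and allow any universal Lipschitz constant in the proof of Theorem 10.

## 2 Two Properties Shared by All Selection Rules

**Lemma 3 (Forced Runs).** *Let each $\varphi_t$ be convex and $\beta$-smooth. Suppose that $w_1=w_1'$ and*

$$w_{t+1}=w_t-\eta_t\nabla\varphi_t(w_t),\qquad w'_{t+1}=w'_t-\eta_t\nabla\varphi_t(w'_t)+\eta_tF_t .$$

*Then $\|w_t-w'_t\|\le\sum_{r<t}\eta_r\|F_r\|$.*

**Proof of Lemma 3.** A gradient step of size at most $2/\beta$ on a convex $\beta$-smooth function is nonexpansive [1]. The claim follows by induction. $\square$

We call $F_t$ a *force*. By the lemma, deleting the loss of example $i$ from all updates moves the output by at most $La_i$. Replacing example $j$ moves the output by at most $2La_j$, with or without that deletion.

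The next lemma improves on the Lipschitz bound by a factor of up to $\sqrt n$.

**Lemma 4 (From Distance to Generalization).** *Let $u,v$ be the outputs of rules $\mathcal R,\mathcal R'$ on the same data with the same step sizes. Then*

$$|\epsilon(\mathcal R)-\epsilon(\mathcal R')|\le L\min\{2,\ n^{-1/2}+6\beta a\}\,(\mathbb E\|u-v\|^2)^{1/2}.$$

**Proof of Lemma 4.** The function $R-R_S$ is $2$-Lipschitz, which gives the first bound. For the second, integrate its gradient from $v$ to $u$ and apply Cauchy–Schwarz. It suffices to show that $w=\theta u+(1-\theta)v$ satisfies

$$(\mathbb E\|\nabla R(w)-\nabla R_S(w)\|^2)^{1/2}\le n^{-1/2}+6\beta a\qquad(0\le\theta\le1).\tag{1}$$

Condition on both schedules. Let $\alpha_i$ be the same convex combination of their weights, so $\sum_i\alpha_i=\tau$. Let $w^{\setminus i}$ be obtained by deleting example $i$ in both runs, and put $g_i=\nabla R(w^{\setminus i})-\nabla f(w^{\setminus i},z_i)$. By smoothness, the vector in (1) is within $2\beta a$ of $\frac1n\sum_ig_i$.

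Write $\mathbb E_i$ for expectation over $z_i$. Then $\mathbb E_ig_i=0$ and $\mathbb E\|g_i\|^2\le1$. For $i\ne j$,

$$\mathbb E\langle g_i,g_j\rangle=\mathbb E\langle g_i-\mathbb E_jg_i,\ g_j-\mathbb E_ig_j\rangle\le16\beta^2\alpha_i\alpha_j .$$

Hence $\mathbb E\|\sum_ig_i\|^2\le n+16\beta^2\tau^2$, and (1) follows. $\square$

## 3 The Worst-Case Problem

**Theorem 5 (Worst-Case Error—Sharp Constant).** *For every selection rule and all step sizes $\eta_t\le2/\beta$,*

$$\frac{L^2\tau}{n}\le\sup_{\mathcal C^L_\beta}|\epsilon(\mathcal R)|\le\frac{L^2}{n}\,\mathbb E\Big(\tau^2+\sum_ia_i^2\Big)^{1/2}.$$

*For GD, WR, RR and IG, the right side is at most $(1+1/n)L^2\tau/n$.*

**Proof of Theorem 5.** The loss $-zw$ with a uniform sign $z$ has error $a$ under every rule. This is the lower bound.

For the upper bound, condition on the schedule. Let $w$ be the output, and let $w^i$ be the output with $z_i$ replaced by $z_0$. Deleting example $i$ shows that $\sigma_i^2:=\mathbb E\|w-\mathbb E_iw\|^2\le a_i^2$. Exchangeability and Jensen's inequality give

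$$\epsilon=\mathbb E\Big[f(w,z_0)-\frac1n\sum_if(w^i,z_0)\Big]\le\frac1n\,\mathbb E\Big\|\sum_i(w-w^i)\Big\|.$$

We have $\mathbb E\|w-w^i\|^2=2\sigma_i^2$. For $i\neq j$, fix the other training examples and write the Hoeffding decomposition

$$w=w_\emptyset+\alpha(z_i)+\gamma(z_j)+\zeta(z_i,z_j),$$

whose terms are centered in each displayed argument. Orthogonality and Cauchy–Schwarz give

$$\mathbb E\langle w-w^i,w-w^j\rangle=\mathbb E\langle\alpha(z_0),\gamma(z_0)\rangle+\mathbb E\|\zeta\|^2\le\sigma_i\sigma_j,$$

because $\sigma_i^2=\mathbb E\|\alpha\|^2+\mathbb E\|\zeta\|^2$ and $\sigma_j^2=\mathbb E\|\gamma\|^2+\mathbb E\|\zeta\|^2$. Thus $\mathbb E\|\sum_i(w-w^i)\|^2\le\tau^2+\sum_ia_i^2$.

In the other direction, Jensen's inequality over $z_i$ gives

$$-\epsilon\le\frac1n\sum_i\mathbb E[f(w^i,z_0)-f(\mathbb E_iw,z_0)]\le\frac1n\sum_i\sigma_i\le a.$$

Finally, $\mathbb E\sum_ia_i^2\le2\tau^2/n$ for the four named rules. $\square$

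**Remark 6 (The Correction Term Is Needed).** For GD and $L=1$, the upper bound $a\sqrt{1+1/n}$ is correct up to an additive $2/\beta$. Let $z$ be uniform on $[N]$, and take the $\beta$-smooth Moreau envelope of

$$\max\Big\{-w_z,\ \max_{|A|=n,\,z\notin A}\frac{\sum_{j\in A}w_j-nw_z+a}{\sqrt{n^2+n}}-a-\frac2\beta\Big\}.$$

Suppose the examples are distinct. At $w=t\mathbf 1_S$ with $t\le a$ and $z\in S$, the first piece wins by at least $2/\beta$, so GD outputs $a\mathbf 1_S$. For a fresh $z$, the choice $A=S$ gives a gap of at least $a\sqrt{1+1/n}-2/\beta$. Now let $N\to\infty$.

## 4 Two Schedules on the Same Problem

From now on $\mathcal R\in\{\mathrm{WR},\mathrm{RR},\mathrm{IG}\}$. We write $u_t$ for its iterates and $v_t$ for those of GD.

**Definition 7 (Width).** Let $\Lambda=\beta\tau$, and let $\kappa$ be as in Table 1. Define

$$\omega=\min\Big\{1,\ \frac\kappa K\min\Big\{\sqrt n,\ 1+\frac{\Lambda}{\sqrt n}\Big\}\Big\},\qquad b=q\kappa,\qquad s=\sqrt n\,b .$$

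Equivalently,

$$a\omega=\min\{a,\ s,\ b+\beta as\}.\tag{2}$$

**Lemma 8 (Distance to GD).** *Every problem in $\mathcal C^L_\beta$ satisfies $\mathbb E\|u_{T+1}-v_{T+1}\|^2\le8L^2s^2$.*

The proof is in Appendix A.

**Theorem 9 (Same-Problem Upper Bound).** *Every problem in $\mathcal C^L_\beta$ satisfies*

$$|\epsilon(\mathcal R)-\epsilon(\mathrm{GD})|\le18\,\omega\,\frac{L^2\tau}n .$$

**Proof of Theorem 9.** Theorem 5 bounds the difference by $3a$. Lemmas 4 and 8 bound it by $6s$ and by $3b+18\beta as$. Now use (2). $\square$

Theorems 5 and 9 confine $V_{\mathcal R}$ to a strip along the diagonal, of length $O(L^2a)$ and width $O(L^2a\omega)$. Our main result is that $V_{\mathcal R}$ fills a strip of the same proportions.

**Theorem 10 (Same-Problem Lower Bound).** *There are universal constants $c,N_0>0$ with the following property. Let $n,\Lambda\ge N_0$, and for IG assume also that $\min\{K,\Lambda\}\le n$. For all real $g,g'$ with*

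$$|g|\le c\,\frac{L^2\tau}{n},\qquad|g'-g|\le c\,\omega\,\frac{L^2\tau}{n},$$

*some problem in $\mathcal C^L_\beta$, of dimension $O(n^3K^2)$, has $\epsilon(\mathrm{GD})=g$ and $\epsilon(\mathcal R)=g'$.*

*In particular, either one of the two errors can be zero while the other equals $c\,\omega L^2\tau/n$.*

Appendix B builds a loss with a coordinate that stays at zero under GD and reaches order $s$ under $\mathcal R$. Appendix C converts this coordinate into a difference of generalization errors of either sign.

**Remark 11 (Random versus Deterministic Order).** Let $\Lambda=\sqrt n$ and $K\le n^{1/4}$. Theorem 10 gives a problem with $\epsilon(\mathrm{GD})=0$ and $\epsilon(\mathrm{IG})=cL^2\tau/n$. On that problem, Theorem 9 bounds the errors of RR and WR by $36K^{-1/2}L^2\tau/n$. Changing only the order of the examples can therefore reduce the generalization error by a polynomial factor.

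**Remark 12 (More Epochs Can Undo the Agreement).** Take WR with $m=1$ and $\beta\eta=n^{-3/4}$. Then

$$\omega\asymp\min\{1,\ \sqrt{n/K},\ K^{-1/2}+n^{-1/4}\sqrt K\}.$$

The width falls to order $n^{-1/8}$ at $K=n^{1/4}$, returns to order one for $\sqrt n\le K\le n$, and then decays again.

## 5 Conclusion

The worst-case tie among standard schedules found in [2] is asymptotically exact. It extends to individual problems, at the scale of the worst case, precisely when $\omega\to0$. Otherwise neither mini-batch training nor GD dominates the other.

Three questions remain open. For IG with both $K>n$ and $\beta\tau>n$, we do not know whether Theorem 9 is tight. Section 4 treats only constant step sizes. Finally, like [2], we study the generalization error, and we do not determine the joint range of the excess risks.

## Appendix A. Proof of Lemma 8 (Distance to GD)

Define $\delta_t,D_t\in\mathbb R^n$ by

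$$\delta_t^i=q\mathbf 1\{i\in J_t\}-\eta/n,\qquad D_t=\sum_{r<t}\delta_r .$$

Thus $D^i_t$ is the excess weight that example $i$ has received relative to GD, and $\sum_iD_t^i=0$.

Treat IG as single shuffling, and condition on $S$. Then $v_t$, $g_t^i=\nabla f(v_t,z_i)$ and $\bar g_t=\nabla R_S(v_t)$ are deterministic. Let $d_t=u_t-v_t$.

**With replacement.** Each update is a GD step plus conditionally centered noise of second moment at most $\eta^2/m$. Nonexpansiveness gives $\mathbb E\|d_{T+1}\|^2\le T\eta^2/m=nq^2K$.

**Permutations: the bound in terms of $K$.** Put

$$e_t=\frac1m\sum_{i\in J_t}(g^i_t-\bar g_t),\qquad \gamma_t=\frac1m\sum_{i\in J_t}\big(\nabla f(u_t,z_i)-g_t^i\big).$$

Then $d_{t+1}+\eta e_t=d_t-\eta\gamma_t$, and this vector has norm at most $\|d_t\|$. Since $\mathbb Ee_t=0$,

$$\mathbb E\|d_{t+1}\|^2\le\mathbb E\|d_t\|^2-2\eta\,\mathbb E\langle u_{t+1},e_t\rangle .$$

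Fix a slot of batch $t$, holding index $i$. Swap it with an independent uniform slot of the current permutation, and let $u'$ be the resulting run. Given the swapped schedule, $i$ is uniform, so $\mathbb E\langle u'_{t+1},g_t^i-\bar g_t\rangle=0$.

By Lemma 3, $\|u_{t+1}-u'_{t+1}\|$ is at most $4q$ for RR and $4qK$ for IG. Also $\mathbb E\|g^i_t-\bar g_t\|\le1$. Summing over $t$, with $\tau=nqK$, bounds $\mathbb E\|d_{T+1}\|^2$ by $8nq^2K$ for RR and by $8nq^2K^2$ for IG.

**Permutations: the bound in terms of $\Lambda$.** Put

$$r_t=\sum_iD_t^ig_t^i,\qquad \rho_t=\sum_iD^i_{t+1}(g^i_{t+1}-g^i_t),\qquad X_t=d_t+r_t .$$

Then $X_{t+1}=X_t-\eta\gamma_t+\rho_t$, $X_1=0$ and $X_{T+1}=d_{T+1}$. Co-coercivity gives $\langle d_t,\gamma_t\rangle\ge\|\gamma_t\|^2/\beta$. As $\eta\le1/\beta$,

$$\|X_t-\eta\gamma_t\|^2\le\|X_t\|^2-\frac\eta\beta\|\gamma_t\|^2+2\eta\|r_t\|\|\gamma_t\|\le\|X_t\|^2+\beta\eta\|r_t\|^2 .$$

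By induction,

$$\|d_{T+1}\|\le\Big(\beta\eta\sum_t\|r_t\|^2\Big)^{1/2}+\sum_t\|\rho_t\|.\tag{3}$$

The entries of $D_t$ are exchangeable, sum to zero, and have second moment at most $q^2/4$. Hence $\mathbb E\|\sum_iD^i_tx_i\|^2\le q^2\sum_i\|x_i\|^2$ for fixed vectors $x_i$. The first term of (3) therefore has second moment at most $nq^2\Lambda$.

For the second term, let $\chi_t=\langle\bar g_t-\bar g_{t+1},\bar g_t\rangle$. Co-coercivity of each loss gives

$$\|\bar g_{t+1}-\bar g_t\|^2\le\frac1n\sum_i\|g^i_{t+1}-g^i_t\|^2\le\beta\eta\chi_t .$$

So $\|\bar g_t\|^2-\|\bar g_{t+1}\|^2=2\chi_t-\|\bar g_{t+1}-\bar g_t\|^2\ge\chi_t$, and $\sum_t\chi_t\le1$. It follows that

$$\sum_t(\mathbb E\|\rho_t\|^2)^{1/2}\le q\sum_t\sqrt{n\beta\eta\chi_t}\le q\sqrt{n\Lambda}.$$

Thus $\mathbb E\|d_{T+1}\|^2\le4nq^2\Lambda$, which completes the proof. $\square$

## Appendix B. A Convex Loss That Detects Its Schedule

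### B.1 Conventions

For IG we may assume $\Lambda\le n$. Otherwise $K\le n$, and lowering $\beta$ to $n/\tau$ shrinks the problem class while giving $\omega=1$.

Let $\tau_t=\eta(t-1)$ and $M=\max_{t\le T+1}\|D_t\|$. We will use

$$T\ge\Lambda\ge N_0,\qquad q\le b\le a,\qquad \mathbb EM^2\le4s^2 .$$

The last bound is Doob's inequality for WR. For RR and IG it follows from $\|D_t\|\le q\sqrt n$.

In all constructions, $z$ is a uniform label in $[N]$. The parameters consist of a few scalars and blocks in $\mathbb R^N$, and the losses are invariant under relabeling. Define

$$\operatorname{gap}_f(w)=f(w,z_0)-\frac1n\sum_if(w,z_i),\qquad\Delta=\epsilon(\mathcal R)-\epsilon(\mathrm{GD}).$$

All runs stay within $O(\tau)$ of the origin. Conditioning on $z_0,\dots,z_n$ being distinct therefore changes each error by $O(\tau n^2/N)$. Within a block, the coordinates at labels outside $S$ are equal by symmetry, so each is $O(\tau/\sqrt N)$. When $N$ is a large multiple of $n^3K^2$, both quantities are arbitrarily small multiples of $q\le b$.

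Our final estimates tolerate such errors. We therefore condition on distinct labels, and set the $z_0$-coordinates to zero when evaluating gaps. Lemma 8 still holds, with a larger constant. For a block $p$ we write $p^i=p_{z_i}$.

Two convex functions recur. The function $H_\lambda$ vanishes on $(-\infty,0]$ and has derivative $\min\{\lambda r,1\}$ at $r\ge0$. The function

$$\operatorname{top}(x)=n^{-1/2}\max_{A\subseteq[N],\,|A|\le n}\ \sum_{z\in A}x_z$$

is nonnegative and $1$-Lipschitz.

### B.2 Producing a Signal

**Lemma 13 (Signal).** *There exist a convex, $O(1)$-Lipschitz, $\beta/4$-smooth loss $f_0$, a number $\lambda\in[1/\tau,\beta/4]$, and a convex $2$-Lipschitz function $\Psi$ such that the runs $u^0,v^0$ on $f_0$ satisfy the following.*

1. *$\Psi(v^0_t)=0$ and $0\le\Psi(u^0_t)\le1/\lambda$ for all $t$.*
2. *With probability at least $1-C/n$, we have $\frac{\sqrt{\lambda\tau}}T\sum_{t\le3T/4}\Psi(u_t^0)\ge cs$.*
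3. *If $u'$ is the run $u^0$ with added forces $\|F_t\|\le1$, then $\lambda\sum_{t\le3T/4}\|u'_t-u_t^0\|\le\sum_{t\le3T/4}\|F_t\|$.*
4. *For all $w$, $|\operatorname{gap}_{f_0}(w)-\operatorname{gap}_{f_0}(v^0_{T+1})|\le C(s+\|w-v^0_{T+1}\|)/\sqrt n$.*

**Proof of Lemma 13.** The parameters are $(k,p)\in\mathbb R\times\mathbb R^N$.

**Case 1: WR, RR, or IG with $K<100$.** Take

$$f_0=-k-p_z+3H_{\lambda/3}(\|(k,p)\|),\qquad\Psi=\operatorname{top}\big(p-\tfrac kn\mathbf 1\big),$$

with $\lambda$ chosen below. On the ball of radius $3/\lambda$, the last term of $f_0$ equals $\frac\lambda2\|(k,p)\|^2$. Runs never leave this ball, even with forces of norm at most one, since $\sqrt2+1\le3$. Each step therefore contracts distances by $1-\lambda\eta$, which gives property 3. Property 4 holds because the gap is $\frac1n\sum_ip^i$.

In the unforced run, $\xi^i_t=p^i_t-k_t/n$ obeys

$$\xi_{t+1}=(1-\lambda\eta)\xi_t+\delta_t .$$

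Its entries sum to zero, and $k_t\ge0$, so $\Psi(u^0_t)=\|\xi_t\|_1/(2\sqrt n)$. Since $\|\delta_t\|_1\le2\eta$, we have $\|\xi_t\|_1\le2/\lambda$. Under GD, $\xi_t=0$. This proves property 1.

Let $h\le\min\{T/2,1/(\lambda\eta)\}$ be a positive integer, and put $W_t=\|D_{t+h}-D_t\|_1$. The recursion gives

$$W_t\le\|\xi_t\|_1+\|\xi_{t+h}\|_1+\lambda\eta\sum_{r=t}^{t+h-1}\|\xi_r\|_1 .$$

Summing over $t\le T/4$ yields

$$\sum_{t\le3T/4}\Psi(u^0_t)\ge\frac1{6\sqrt n}\sum_{t\le T/4}W_t.\tag{4}$$

For RR and IG, choose $\lambda=\min\{\beta/4,1/(\eta B)\}$ and $h=\lceil B/4\rceil\le B/2$. At least half of the windows starting at $t\le T/4$ lie within one epoch. Each such window has

$$W_t=2qn\,\frac hB\Big(1-\frac hB\Big)\ge\frac{3qn}8 .$$

Since $\lambda\tau=\min\{\Lambda/4,K\}\ge c\kappa^2$ in this case, (4) gives property 2.

For WR, choose $\lambda=1/\tau$ and $h=\lfloor T/2\rfloor$. The centered number of visits $Y_i$ to example $i$ in a window is a centered binomial variable. It has variance $\sigma^2\in[K/6,K]$ and fourth moment at most $\sigma^2+3\sigma^4\le9\sigma^4$. Hölder's inequality gives $\mathbb E|Y_i|\ge\sigma/3$, so $\mathbb EW_t\ge cqn\sqrt K$.

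The membership indicators of independent uniform $m$-subsets are negatively associated: increasing functions of disjoint groups of them have nonpositive covariance [19]. As $W_t=2q\sum_i(Y_i)_+$, this gives $\operatorname{Var}W_t\le4q^2nK$. The standard deviation of $\sum_tW_t$ is thus at most $C/\sqrt n$ times its mean. Chebyshev's inequality and (4) give property 2.

**Case 2: IG with $K\ge100$.** We make the gradient oscillate with the period of one epoch. Each example then meets the same phase at every visit, whereas GD averages over all phases.

Let $P=\eta B=qn=\tau/K$ and $\lambda=1/\tau$. Let $\Phi'(k)$ be $k/\tau-1$, clipped to $[-2,0]$. Gradient descent on $\Phi$ alone produces

$$\bar k_t=\tau\big(1-(1-1/T)^{t-1}\big)\in[0,3\tau/4].$$

Fix a smooth cutoff $\chi:\mathbb R\to[0,1]$ that equals one on $[0,3/4]$ and vanishes outside $[-1/8,7/8]$. Define

$$G(k)=\chi(k/\tau)\cos\Big(\frac{2\pi}B\cdot\frac{\log(1-k/\tau)}{\log(1-1/T)}\Big),$$

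extended by zero. Then $G(\bar k_t)=\cos(2\pi(t-1)/B)$. Differentiation gives $|G'|\le C_1/P$ and $|G''|\le C_1/P^2$ for a universal $C_1\ge1$.

Fix a smooth $\phi$ with $\phi'(r)=r$ on $[-2,2]$, $|\phi'|\le3$ and $0\le\phi''\le1$. With $\theta=1/(600C_1^2)$, take

$$f_0=\Phi(k)+\frac{\theta P}K\,\phi\Big(G(k)-\frac{\kappa p_z}P\Big),\qquad\Psi=\operatorname{top}\Big(p-\frac{\theta b}{10}\mathbf 1\Big).$$

The Hessian of the second term of $f_0$ has two parts. One is positive semidefinite, of norm at most $\theta(C_1^2+\kappa^2)/\tau$. The other is a $(k,k)$ entry of size at most $3C_1\theta/\tau$, supported where $\Phi''=1/\tau$. So $f_0$ is convex, with smoothness at most $(3+\theta\Lambda)/\tau\le\beta/4$. It is also $O(1)$-Lipschitz. Property 3 follows from Lemma 3.

In both unforced runs, $|p_t^i|\le3\theta\kappa a/K=3\theta b$. Since $\kappa^2\le\Lambda\le n$, we get $\kappa|p_t^i|/P\le3\theta$. The second term of $f_0$ exerts a force of at most $3C_1\theta/K$ on $k$, so Lemma 3 gives $|k_t-\bar k_t|\le3C_1\theta P$. Consequently, at step $t$,

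$$-\partial_{p_z}f_0=\frac{\theta\kappa}K\Big(\cos\frac{2\pi(t-1)}B+e\Big)\quad\text{with } |e|\le6C_1^2\theta=\frac1{100}.$$

Under GD, the cosines cancel over each full epoch. Hence $p^i_t\le\theta b(1/K+1/100)\le\theta b/50$ and $\Psi(v^0_t)=0$. Also $\Psi(u^0_t)\le3\theta s\le\tau$, which completes property 1.

Under IG, at least $n/6$ examples always meet a cosine of at least $1/2$. For $t>T/2$, each has been visited at least $\lfloor K/2\rfloor$ times, so $p_t^i\ge\theta b/5$. Thus $\Psi(u^0_t)\ge\theta s/60$ for these $t$, which gives property 2.

Finally, $|\operatorname{gap}_{f_0}(k,p)|\le3\theta\|p\|/\sqrt n$, and $\|p\|\le s$ at $v^0_{T+1}$. This gives property 4. $\square$

### B.3 Storing the Signal in One Coordinate

**Lemma 14 (Detector).** *There exist a convex, $O(1)$-Lipschitz, $\beta/2$-smooth loss $f_1$ with a scalar coordinate $y$, and a universal $c_1\in(0,1]$, such that the following hold.*

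1. *Under GD, $y_t=0$ for all $t$.*
2. *Under $\mathcal R$, $y_t$ is nondecreasing and $\mathbb Ey_{T+1}^2\le Cs^2$. The event $\mathcal E=\{y_t\ge c_1s\text{ for all }t>3T/4\}$ has probability at least $1-C/n$.*
3. *If the two outputs are displaced by random vectors of expected norm $O(s)$, their expected values of $\operatorname{gap}_{f_1}$ differ by $O(b)$.*

**Proof of Lemma 14.** Put $\varepsilon=(\lambda\tau)^{-1/2}\le1$, and define

$$\mathcal K=\{(w,y):\Psi(w)\le\varepsilon y\},\qquad f_1=f_0+H_\lambda\big(\operatorname{dist}((w,y),\mathcal K)\big).$$

The added term is a Moreau envelope of the distance to a convex set. It is therefore convex, $1$-Lipschitz and $\lambda$-smooth. Its gradient vanishes at $(v^0_t,0)\in\mathcal K$, which proves part 1.

Let $(u_t,y_t)$ be the run of $\mathcal R$. The gradient of the added term is normal to $\mathcal K$ at the projection of the iterate. It thus equals $\mu_t(\gamma_t,-\varepsilon)$, where $\mu_t\ge0$ and $\gamma_t$ is a subgradient of $\Psi$. In particular $y_{t+1}=y_t+\varepsilon\eta\mu_t$.

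The norm of this gradient is $\min\{\lambda\operatorname{dist},1\}$, and is at most $3\mu_t$. The distance is at least $(\Psi(u_t)-\varepsilon y_t)/3$. Since $\lambda\Psi(u_t^0)\le1$,

$$9\mu_t\ge\min\{\lambda(\Psi(u_t)-\varepsilon y_t),3\}\ge\lambda\Psi(u^0_t)-2\lambda\|u_t-u^0_t\|-\lambda\varepsilon y_t .$$

Let $I=\eta\sum_{t\le3T/4}\mu_t$. Multiply the display by $\eta$ and sum over $t\le3T/4$. The forces on $u$ have norm at most $\min\{2\mu_t,1\}$, so by property 3 of Lemma 13 the second term costs at most $4I$. The third costs at most $\lambda\tau\varepsilon^2I=I$. Therefore, for $t>3T/4$,

$$y_t\ge\varepsilon I\ge\frac{\sqrt{\lambda\tau}}{14\,T}\sum_{r\le3T/4}\Psi(u^0_r).$$

Property 2 of Lemma 13 now gives the probability of $\mathcal E$. Lemma 8, applied to $f_1$, gives the second moment.

The added term does not depend on $z$, so $\operatorname{gap}_{f_1}=\operatorname{gap}_{f_0}$. Part 3 follows from Lemma 8 and property 4 of Lemma 13. $\square$

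## Appendix C. Proof of Theorem 10 (Same-Problem Lower Bound)

In C.1 and C.2 we add to $f_1$ a block $x\in\mathbb R^N$, a scalar $r$, linear terms in these variables, and one coupling term. The *free run* is the run without the coupling term. The symbols $y_t$ and $\mathcal E$ always refer to the free run. Write $A^i_t=\tau_t/n+D^i_t$ for the weight that example $i$ has received before step $t$, with $D_t=0$ under GD.

### C.1 A Difference of Order $b$, of Either Sign

Let $s_1=c_1s$ and $\mu=s_1/(200\tau)$, and let $\Gamma\ge1$ be a constant to be chosen. Take

$$f=f_1-\Gamma x_z-\gamma r+Q,\qquad Q(w)=\min_{w'}\Big\{\mu\,g(w')_++\frac{\|w-w'\|^2}{2\tau}\Big\},$$

with one of the following two choices:

$$\begin{aligned}
(-)\quad&\gamma=\Gamma/\sqrt n,&&g=\operatorname{top}(x)-r+y-s_1/2;\\
(+)\quad&\gamma=\Gamma/\sqrt n-s_1/\tau,&&g=\operatorname{top}(x)-r-y-7s_1/8 .
\end{aligned}$$

The function $g$ is convex and $2$-Lipschitz. Hence $Q$ is convex, $2\mu$-Lipschitz and $1/\tau$-smooth, and $f$ is $\beta$-smooth. If $w'$ is the minimizer defining $Q(w)$, then $\nabla Q(w)=(w-w')/\tau\in\mu\,\partial(g_+)(w')$.

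In a free run, $x_t^i=\Gamma A_t^i$, so $\operatorname{top}(x_t)=\Gamma\tau_t/\sqrt n$ for every schedule. The free value of $g$ is therefore

$$y_t-\frac{s_1}2\ \text{ in case }(-),\qquad s_1\Big(\frac{\tau_t}\tau-\frac78\Big)-y_t\ \text{ in case }(+).\tag{5}$$

By Lemma 3, the actual iterate is within $2\mu\tau$ of the free one. Its minimizer $w'$ is within a further $2\mu\tau$. So $g(w')$ differs from (5) by at most $8\mu\tau<s_1/16$. This yields three facts.

- The force of $Q$ on each $x_z$ always lies in $[-\mu/\sqrt n,0]$.
- If (5) is at most $-s_1/16$, the force vanishes.
- If (5) is at least $s_1/16$, the force equals $-\mu/\sqrt n$ on each $x^i$ with $A^i_t\ge a/4$.

For the last fact, that coordinate of $w'$ is at least $\Gamma a/4-2\mu\tau/\sqrt n>0$. Only the $n$ training labels can have positive coordinates, so it belongs to every maximizing set in $\operatorname{top}$.

Let $U\in[0,\mu\tau/\sqrt n]$ be the total decrease of $\frac1n\sum_ix^i$ caused by $Q$, and note that $\mu\tau/\sqrt n=c_1b/200$. The terms added to $f_1$ contribute exactly $\Gamma(\Gamma a-U)$ to the gap.

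**Case $(-)$.** Under GD, $U=0$. Under $\mathcal R$, the event $\mathcal E\cap\{M\le4s\}$ has probability at least $1/2$. On this event, for $t>3T/4$, the value (5) is at least $s_1/2$. The numbers $A_t^i$ then have mean at least $a/2$ and mean square at most $17a^2$. By the Paley–Zygmund inequality, at least $cn$ of them are at least $a/4$. Hence $\mathbb EU\ge cb$.

**Case $(+)$.** Under GD, (5) is at least $s_1/16$ whenever $\tau_t\ge15\tau/16$. This covers at least $T/32$ steps, so $U\ge\mu\tau/(32\sqrt n)$. Under $\mathcal R$, on $\mathcal E$, (5) is at most $-s_1/8$ at every step. Hence $\mathbb EU\le(C/n)\mu\tau/\sqrt n$.

The added terms thus contribute at most $-c\Gamma b$ to $\Delta$ in case $(-)$, and at least $c\Gamma b$ in case $(+)$. By part 3 of Lemma 14, $f_1$ contributes at most $Cb$ in absolute value, with $C$ independent of $\Gamma$. A large universal $\Gamma$ gives $\Delta\le-b$ and $\Delta\ge b$, respectively.

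### C.2 A Difference of Order $a\omega$, of Either Sign

Let $\varrho=\min\{a,s,\beta as\}$. By (2), $a\omega\le b+\varrho$. In view of C.1, we may assume that $\varrho/b$ exceeds a large universal constant, and it remains to produce a difference of order $\varrho$.

Fix a sign $\sigma$ and a small constant $\theta\le1/12$. Put $\nu=\theta\varrho/(as)$, so that $\nu a$, $\nu s$ and $\nu/\beta$ are all at most $\theta$. With $\ell_z=\sigma y+a-x_z$, take

$$f=f_1-x_z-r+Q,\qquad Q=H_\nu(\ell_z+r-\tau)+H_\nu(-\ell_z+r-\tau).$$

This loss is convex and $O(1)$-Lipschitz, with smoothness at most $\beta/2+6\nu\le\beta$. Let $Z=y_{T+1}+M$, so $\mathbb EZ^2\le Cs^2$.

**The effect of $Q$ on training.** In the free run, $r_t=\tau_t$ and $\ell_{z_i}=\sigma y_t+(\tau-\tau_t)/n-D^i_t$. Both arguments of $H_\nu$ are thus at most $Z-(\tau-\tau_t)/2$, and at most one is positive. Under GD they are nonpositive, so GD is unaffected.

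For $\mathcal R$, regard the free run as a run on $f$ with forces $\nabla Q$, evaluated at the free iterates. By Lemma 3, the two outputs differ by at most

$$2\nu\sum_t\eta\Big(Z-\frac{\tau-\tau_t}2\Big)_+\le2\nu Z^2.\tag{6}$$

By part 3 of Lemma 14, $f_1$ contributes $O(b)$ to $\Delta$.

Since $-\partial_{x_z}f\in[0,2]$, both outputs satisfy $\frac1n\sum_i|x^i|\le2a$. On the segment between them, the partial derivatives of $\operatorname{gap}_{f-f_1}$ are therefore at most $4\nu a$ in $y$ and in $r$, and at most $3/n$ in each $x^i$. By (6), evaluating this gap at the free output causes an expected error of at most

$$C(\nu a+n^{-1/2})\,\nu s^2\le C\theta^2\varrho+Cb .$$

**The gap at the free output.** There $r=\tau$, so $Q=H_\nu(|\ell_z|)$. Under GD, $\operatorname{gap}_{f-f_1}=a+\nu a^2/2$. Under $\mathcal R$, writing $y=y_{T+1}$, the gap is

$$a+H_\nu(|\sigma y+a|)-\frac1n\sum_iH_\nu(|\sigma y-D^i_{T+1}|)=a+\frac{\nu a^2}2+\sigma\nu ay+e,$$

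which defines $e$.

If $Z\le1/(2\nu)$, all arguments lie in the quadratic range of $H_\nu$, and $e=-\nu\|D_{T+1}\|^2/(2n)$. Otherwise, since $H_\nu$ is $1$-Lipschitz and $\frac1n\sum_i|a+D^i_{T+1}|=a$, we have $|e|\le2a+\nu aZ\le10\nu^2aZ^2$. Hence $\mathbb E|e|\le Cb+C\theta^2\varrho$.

Finally, $\mathbb Ey\ge c_1s/2$, so

$$\sigma\Delta\ge\tfrac12c_1\theta\varrho-C\theta^2\varrho-Cb .$$

Choose $\theta$ small, and then the threshold for $\varrho/b$ large. This gives $\sigma\Delta\ge c\varrho$.

### C.3 A Problem with Negative Error under Both Rules

On $(k,x)\in\mathbb R\times\mathbb R^N$, take

$$f=-20k-x_z+H_{1/\tau}(k+2x_z-16\tau).$$

This loss is convex, $O(1)$-Lipschitz and $5/\tau$-smooth. Under any schedule, $|x_z|\le\tau_t$ and $19\tau_t\le k\le20\tau_t$ at step $t$. So $k+2x_z\in[17\tau_t,22\tau_t]$.

Let $I$ be $\eta$ times the sum over $t$ of the batch averages of $H_{1/\tau}'$. This derivative vanishes while $\tau_t\le8\tau/11$, so $I\le3\tau/11$. At the output,

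$$k=20\tau-I,\qquad\sum_ix^i=\tau-2I,$$

and $H_{1/\tau}$ is in its affine range for every label. The loss then has slope $+1$ in $x_z$, and

$$\operatorname{gap}_f=-(\tau-2I)/n\le-5a/11 .$$

The gap is an affine function of $k$ with slope $-2/n$. Lemma 8 therefore gives $|\Delta|\le Cs/n=Cb/\sqrt n$. Since $b\le a\omega$, this is an arbitrarily small fraction of $a\omega$ once $N_0$ is large.

### C.4 Filling the Strip

Rescale all constructions to Lipschitz constant $L$ by Lemma 2, and represent each problem by the point

$$\Big(\frac{\epsilon(\mathrm{GD})}{L^2a},\ \frac{\Delta}{L^2a\omega}\Big).$$

By Theorem 5, the first coordinate always lies in $[-2,2]$. For a universal $c_2\in(0,1]$, we have four points:

- one with second coordinate at least $c_2$, and one with second coordinate at most $-c_2$, from C.1 and C.2;
- the point $(1,0)$, from the linear loss in Theorem 5;
- one with first coordinate at most $-c_2$ and second coordinate at most $c_2^2/8$ in absolute value, from C.3.

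Let $(\alpha_1,\alpha_2)$ be a unit vector. If $|\alpha_2|\ge4|\alpha_1|/c_2$, its inner product with one of the first two points is at least $c_2|\alpha_2|/2$. Otherwise, its inner product with one of the last two is at least $c_2|\alpha_1|/2$. In both cases this is bounded below by a positive universal constant.

The convex hull of the four points therefore contains a disc of universal radius about the origin. By the construction in Lemma 2, each point of the hull is attained exactly by a problem in $\mathcal C^L_\beta$ of dimension $O(N)=O(n^3K^2)$. This proves Theorem 10. $\square$
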